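# A Short Convergence Proof for Signatured Deep Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing convergence proof for signatured deep fictitious play (Sig-DFP), an algorithm of Min and Hu for mean-field games with common noise, rests on the well-posedness and stability theory of coupled forward-backward stochastic differential equations. We give a one-page proof that needs none of this theory. It subtracts two first-order conditions and tests the result on the difference of the two controls. The proof covers every case treated by the original one, has explicit constants, and does not use the separability and monotonicity assumptions. We also obtain a rate for the averaged iteration. Two examples show that three conventions of the original proof, including a short time horizon, must be read as part of the theorem.

## 1. Introduction

Mean-field games (MFGs) describe equilibria in large populations of small agents (Huang et al., 2006; Lasry & Lions, 2007). When a common noise drives all agents, the distribution of the population becomes a random flow of measures, which is expensive to compute. The Sig-DFP algorithm of Min & Hu (2021) alternates two steps: it computes a response to the current flow, and it approximates the resulting flow by truncated signatures of the common noise.

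The main theorem of Min & Hu (2021, Theorem 4.1) bounds the squared error after $n$ rounds by a geometrically decaying term plus a multiple of the signature error. Its proof passes to a forward-backward stochastic differential equation (FBSDE) by the stochastic maximum principle, and describes the equilibrium by a second FBSDE of McKean–Vlasov type. It then invokes well-posedness of both systems and a stability estimate for all forward and backward components. That estimate, their Theorem C.2, carries the difficulty. Its details are left to an adaptation of Ahuja (2015).

In this paper, we estimate only the control and the state. The Itô isometry bounds the difference of two states, and the first-order condition bounds the difference of two controls. Both bounds carry a factor $\sqrt T$, so their sum gives a contraction.

**Contribution.** The printed statement of Min and Hu leaves three conventions to its proof: the horizon $T$ is sufficiently small, each round responds to the last iterate, and the "optimal control" is the one given by their FBSDE. We prove the theorem under the same conventions, for general Lipschitz volatilities (Theorem 4.1). It is false if any one of them is simply dropped (Section 5). The new proof has the following features.

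1. It uses no backward estimate, no Lipschitz bound on the minimizer of the Hamiltonian, no McKean–Vlasov FBSDE and no Gronwall argument.

2. It gives an explicit horizon $T_0$ and the rate $q=T/T_0$, without separability or weak monotonicity.

3. It also applies to true minimizers of the cost when the volatilities are affine in the state, and it yields a polynomial rate for the averaged iteration (Theorem 4.2).

We do not treat their separate theorem on time discretization.

**Related Literature.** Fictitious play goes back to Brown (1951) and was brought to MFGs by Cardaliaguet & Hadikhanloo (2017). Hu et al. (2025) extend the signature method to general dependence on the distribution. Their convergence analysis concerns systems whose forward equation does not involve the backward variables.

Short-time contraction is classical for FBSDEs (Antonelli, 1993), and is used for MFGs with common noise by Ahuja (2016) and Carmona & Delarue (2018). That route also goes through estimates for the backward equation.

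Testing two first-order conditions on the difference of their solutions is a standard device for strongly monotone problems; see Dafermos (1988) for the sensitivity theory. Bensoussan et al. (2020) use derivatives of the cost on a Hilbert space of controls in mean-field control. The closest argument to ours is that of Meynard (2026, Lemmas 2.1 and 2.7). He writes the first-order condition without an adjoint process and obtains Lipschitz best responses from strong convexity, for dynamics $dX=-\alpha\,dt$ plus additive noise.

Here the volatilities may be nonlinear in the state, so the cost need not be convex in the control. Our observation is that the FBSDE of Min and Hu still implies such a condition, with a test process that depends neither on the flow nor on the base control. The final iteration over rounds follows Min & Hu (2021).

## 2. Mean Field Games with Common Noise

Let $W$ and $B$ be independent Brownian motions on a filtered probability space, with $B$ the common noise and $\mathcal F^B$ its augmented filtration. Fix a square-integrable, $\mathcal F_0$-measurable initial state $X_0\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|U\|=(\mathbb E|U|^2)^{1/2}$.

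Controls belong to the Hilbert space $\mathcal H^2$ of progressively measurable $\mathbb R^m$-valued processes with $\|\alpha\|_{\mathcal H}^2=\int_0^T\|\alpha_t\|^2dt<\infty$. Let $\mathcal M$ be the set of continuous $\mathcal F^B$-adapted flows of probability measures with $\sup_t\mathbb E\int|x|^2d\mu_t<\infty$. With $\mathcal W_2$ the 2-Wasserstein distance, put

$$D(\mu,\mu')=\sup_{t\in[0,T]}\|\mathcal W_2(\mu_t,\mu_t')\|.$$

We stack the noises as $\bar W=(W,B)$ and their volatilities as $\Sigma=(\sigma,\sigma^0)$. Given $\mu\in\mathcal M$, the cost and the state of a control $\alpha$ are

$$J^\mu(\alpha)=\mathbb E\Big[\int_0^Tf(t,X_t,\mu_t,\alpha_t)\,dt+g(X_T,\mu_T)\Big],\tag{2.1}$$

$$dX_t=\big(b_0(t,\mu_t)+b_1(t)X_t+b_2(t)\alpha_t\big)dt+\Sigma(t,X_t,\mu_t)\,d\bar W_t.\tag{2.2}$$

Assumption A.1, listed in Appendix A, is in force throughout. It provides a Lipschitz constant $K\ge1$ and a constant $c_f>0$ of strong convexity in $\alpha$. In particular, (2.2) is a Lipschitz SDE, and has a unique solution with $\mathbb E\sup_t|X_t|^2<\infty$.

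**Definition 2.1** (Response and equilibrium). Fix one of the following two meanings of "$\alpha\in\mathcal H^2$ is a *response* to $\mu$".

**(P)** The volatility $\Sigma$ is any function allowed by Assumption A.1. There are adapted processes $Y,Z$ with $\mathbb E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2dt]<\infty$ such that, along $(t,X_t,\mu_t,\alpha_t)$,

$$dY_t=-(b_1^\top Y_t+\partial_xf)\,dt+Z_t\,d\bar W_t,\qquad Y_T=\partial_xg(X_T,\mu_T),\tag{2.3}$$

$$b_2^\top Y_t+\partial_\alpha f=0.\tag{2.4}$$

**(O)** The volatility is affine in the state, $\Sigma(t,x,\mu)=\Sigma_0(t,\mu)+\Sigma_1(t)x$, and $\alpha$ minimizes $J^\mu$.

A pair $(\alpha^*,\mu^*)\in\mathcal H^2\times\mathcal M$ is an *equilibrium* if $\alpha^*$ is a response to $\mu^*$ and its state satisfies $\mu_t^*=\mathcal L(X_t^*\mid\mathcal F_t^B)$ for all $t$.

*Relation to the original setting:* Equation (2.4) says that $\alpha_t$ minimizes the convex Hamiltonian $(b_0+b_1x+b_2\alpha)\cdot y+f$. Thus (2.2)–(2.4) is the system (C.3) of Min & Hu (2021), with the derivative of the minimized Hamiltonian written out. Their proof works with (P). For volatilities that are nonlinear in $x$, this system need not describe the minimizer of $J^\mu$; see Section 5.

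## 3. Fictitious Play and First Variations

The iteration of *fictitious play* starts from $\tilde\mu^{(0)}=\mu^{(0)}\in\mathcal M$. In round $n\ge1$, let $\alpha^{(n)}$ be a response to $\tilde\mu^{(n-1)}$, let $X^{(n)}$ be its state, and put $\mu_t^{(n)}=\mathcal L(X_t^{(n)}\mid\mathcal F_t^B)$. The signature step returns a flow $\tilde\mu^{(n)}\in\mathcal M$. As in the original theorem, this step enters only through the hypothesis

$$D^2(\tilde\mu^{(n)},\mu^{(n)})\le\epsilon\qquad\text{for all }n\ge1.\tag{3.1}$$

*First Variations.* In case (P), set $\Sigma_1=0$, whatever $\Sigma$ is. For $\beta\in\mathcal H^2$, define the test process $\xi^\beta$ by

$$d\xi_t=(b_1\xi_t+b_2\beta_t)\,dt+(\Sigma_1\xi_t)\,d\bar W_t,\qquad\xi_0=0.\tag{3.2}$$

It depends on $\beta$ alone. With the gradients evaluated along the state of $(\alpha,\mu)$, put

$$G^\mu(\alpha;\beta)=\mathbb E\Big[\int_0^T\big(\partial_\alpha f\cdot\beta_t+\partial_xf\cdot\xi_t^\beta\big)dt+\partial_xg\cdot\xi_T^\beta\Big].\tag{3.3}$$

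The convergence proof uses only the following property of responses.

**Lemma 3.1.** *If $\alpha$ is a response to $\mu$, then $G^\mu(\alpha;\beta)=0$ for every $\beta\in\mathcal H^2$.*

*Proof.* See Appendix A. ∎

## 4. Convergence of the Sig-DFP Algorithm

All statements in this section hold for both (P) and (O). We use the constants

$$T_0=\frac{c_f^2}{64K^4},\qquad\rho=\sqrt{T/T_0}=\frac{8K^2\sqrt T}{c_f}.$$

### 4.1. Stability of Responses

**Lemma 4.1.** *Let $T<T_0$. If $\alpha,\alpha'$ are responses to $\mu,\mu'\in\mathcal M$, with states $X,X'$, then*

$$\|\alpha-\alpha'\|_{\mathcal H}+\sup_t\|X_t-X_t'\|\le\rho\,D(\mu,\mu').$$

*Proof.* See Appendix A. ∎

### 4.2. Error Bounds

**Theorem 4.1** (Convergence). *Let Assumption A.1 and (3.1) hold, let $T<T_0$, and let $(\alpha^*,\mu^*)$ be an equilibrium. Then, for every $n\ge1$,*

$$\sup_{t\in[0,T]}\mathbb E\big[\mathcal W_2^2(\tilde\mu_t^{(n)},\mu_t^*)\big]+\int_0^T\mathbb E|\alpha_t^{(n)}-\alpha_t^*|^2dt\le C\Big(q^n\sup_{t\in[0,T]}\mathbb E\big[\mathcal W_2^2(\mu_t^{(0)},\mu_t^*)\big]+\epsilon\Big),$$

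*where $q=T/T_0\in(0,1)$ and $C=2(1-\rho)^{-2}$.*

The pseudocode of Sig-DFP averages past flows. In that version, $\alpha^{(n)}$ responds to $\hat\mu^{(n-1)}$, where $\hat\mu^{(0)}=\mu^{(0)}$ and $\hat\mu^{(n)}=\frac{n-1}n\hat\mu^{(n-1)}+\frac1n\tilde\mu^{(n)}$.

**Theorem 4.2** (Convergence with averaging). *Under the same hypotheses, the averaged iteration satisfies, for every $n\ge1$,*

$$D^2(\tilde\mu^{(n)},\mu^*)+\|\alpha^{(n)}-\alpha^*\|_{\mathcal H}^2\le n^{-(1-\rho)}D^2(\mu^{(0)},\mu^*)+\frac{\epsilon}{(1-\rho)^2}.$$

Appendix A proves both theorems. Like the original statement, they take the responses and the equilibrium as given. For completeness, Appendix B derives the existence of these objects from the same estimates.

**Proposition 4.1** (Well-posedness). *Let $T<T_0$, and let the filtration be the augmented one generated by $X_0,W,B$. Then every $\mu\in\mathcal M$ has exactly one response, and there is exactly one equilibrium.*

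## 5. Examples

Both games below satisfy all of Assumption C.1 of Min & Hu (2021), with $K=2$ and $c_f=1/2$, and each has a unique equilibrium. The iterated flows are deterministic, so conditioning on a truncated signature loses nothing and $\epsilon=0$. We write $\bar\mu$ for the mean of the first coordinate under $\mu$.

**Long Horizons and Averaging.** We use a standard linear-quadratic cost (cf. Lacker, 2015; Ahuja, 2016). In dimension one, take

$$dX_t=\alpha_t\,dt,\quad X_0=0,\qquad f=\tfrac12\alpha^2,\qquad g=\tfrac12(x+2\bar\mu)^2.$$

Weak monotonicity holds, because for every coupling $\gamma$ of $\mu$ and $\mu'$,

$$\int\big(\partial_xg(x,\mu)-\partial_xg(y,\mu')\big)(x-y)\,d\gamma=\int(x-y)^2d\gamma+2(\bar\mu-\bar\mu')^2\ge0.$$

At an equilibrium, Lemma 3.1 with $\beta=\alpha$ gives $\mathbb E[\int_0^T\alpha_t^2dt+X_T^2+2\bar\mu_T^2]=0$. Hence $\alpha^*=0$, $\mu_t^*=\delta_0$ is the only equilibrium.

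The response to a deterministic flow with terminal mean $z$ is the constant control $-2z/(1+T)$, in either sense. The new terminal mean is $-\theta z$, where $\theta=2T/(1+T)$. Start from $\mu_t^{(0)}=\delta_t$.

*Without averaging*, $\bar\mu_T^{(n)}=(-\theta)^nT$. For $T\ge1$ this does not tend to zero, so Theorem 4.1 needs a bound on the horizon.

*With averaging*, the terminal mean $z_n$ of $\hat\mu^{(n)}$ satisfies $z_n=(1-\frac{1+\theta}{n})z_{n-1}$. For $T<1$, no factor vanishes and the factors tend to one. Thus $\bar\mu_T^{(n)}=-\theta z_{n-1}$ does not decay geometrically, however small $T$ is.

**Minimizers under Nonlinear Volatility.** In this example, responses and equilibria are defined by minimizing $J^\mu$. Fix any $T>0$. For a state $X=(U,V)$ with $X_0=0$, take

$$dU_t=\alpha_t\,dt,\qquad dV_t=\sqrt{1+|U_t+\bar\mu_t|}\;dW_t,\qquad f=\tfrac12\alpha^2,\qquad g(u,v)=v^2.$$

The volatility is Lipschitz, and the costs are convex and independent of $\mu$. By the Itô isometry,

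$$J^\mu(\alpha)=T+\mathbb E\int_0^T\big(\tfrac12\alpha_t^2+|U_t+\bar\mu_t|\big)dt.$$

The zero control gives an equilibrium. At any equilibrium, conditional Jensen gives $\mathbb E|U_t+\bar\mu_t|\ge2\mathbb E|\bar\mu_t|$, so $J^\mu(\alpha)\le J^\mu(0)$ forces $\alpha=0$.

Now let $\varphi(t)=Tt-t^2/2$, and suppose that $\bar\mu_t=c\varphi(t)$ with $c=\pm1$. Write $U=-c\varphi+w$. Since $w_0=0$, we have $\int_0^T\dot\varphi\,\dot w\,dt=\int_0^Tw\,dt$, and therefore

$$J^\mu(\alpha)=T+\tfrac12\int_0^T\dot\varphi^2dt+\mathbb E\int_0^T\big(\tfrac12\dot w_t^2+|w_t|-cw_t\big)dt.$$

The unique minimizer is $w=0$. The means of the iterates thus alternate between $\varphi$ and $-\varphi$, and $D(\mu^{(n)},\mu^*)\ge T^2/2$ for every $n$.

So the theorem fails at every horizon for true minimizers with general Lipschitz volatility, and the restriction on $\Sigma$ in (O) cannot be dropped. In this game, (2.3)–(2.4) returns $\alpha=0$ for every flow, because it does not see the effect of the state on the volatility.

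## 6. Conclusion

The convergence theorem for Sig-DFP follows from one first-order identity and two $L^2$ estimates. The argument gives explicit constants and also covers averaging. The examples show that the short horizon, the last-iterate update and the meaning of a response are needed for the statement itself, whichever proof is used.

## A. Proof of Theorems 4.1 and 4.2

**Assumption A.1.** The coefficients are measurable, and there are constants $K\ge1$ and $c_f>0$ such that the following hold for all $t$.

- **A1.** (Lipschitz) The functions $b_0,b_1,b_2$ are bounded by $K$. The gradients $\partial_xf,\partial_\alpha f,\partial_xg$ exist. When $(x,\mu,\alpha)$ is replaced by $(x',\mu',\alpha')$, each of $b_0,\sigma,\sigma^0,\partial_xf,\partial_\alpha f,\partial_xg$ changes by at most $K(|x-x'|+\mathcal W_2(\mu,\mu')+|\alpha-\alpha'|)$.

- **A2.** (Growth) The three gradients are bounded by $K$ at $(x,\mu,\alpha)=(0,\delta_0,0)$. Both $|f(t,0,\mu,0)|$ and $|g(0,\mu)|$ are at most $K(1+\int|y|^2d\mu)$. Also $\Sigma(\cdot,0,\delta_0)\in L^2(0,T)$.

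- **A3.** (Convexity) The function $g$ is convex in $x$, and $f-c_f|\alpha|^2$ is convex in $(x,\alpha)$.

These are conditions A1–A3 and B1 in Assumption C.1 of Min & Hu (2021), with $K$ enlarged if necessary. The integrability of $\Sigma(\cdot,0,\delta_0)$ is implicit there, and serves only to make the state square-integrable. Their conditions B2 and B3 are not needed.

By A3,

$$\big(\partial_\alpha f(t,x,\mu,\alpha)-\partial_\alpha f(t,x,\mu,\alpha')\big)\cdot(\alpha-\alpha')\ge2c_f|\alpha-\alpha'|^2,\tag{A.1}$$

so $2c_f\le K$ by A1. Write $\tau=\sqrt T$. If $T<T_0$, then $\tau\le K\tau<c_f/(8K)\le1/16$.

**Proof of Lemma 3.1.** Write $\xi=\xi^\beta$. In case (O), the state of $\alpha+h\beta$ is $X+h\xi$. The gradients grow at most linearly, so dominated convergence gives $G^\mu(\alpha;\beta)=\frac{d}{dh}J^\mu(\alpha+h\beta)|_{h=0}$. This vanishes at a minimizer.

In case (P), $\xi$ has no martingale part. The product rule and (2.3) give

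$$d(Y_t\cdot\xi_t)=(b_2^\top Y_t\cdot\beta_t-\partial_xf\cdot\xi_t)\,dt+\xi_t^\top Z_t\,d\bar W_t.$$

The last term is a martingale, because $\sup_t|\xi_t|\,(\int_0^T|Z_t|^2dt)^{1/2}$ is integrable. Integrating and taking expectations yields

$$G^\mu(\alpha;\beta)=\mathbb E\int_0^T(b_2^\top Y_t+\partial_\alpha f)\cdot\beta_t\,dt,\tag{A.2}$$

which vanishes by (2.4). ∎

**Proof of Lemma 4.1.** Put $\beta=\alpha-\alpha'$ and $D=D(\mu,\mu')$, and define the finite numbers

$$a=\|\beta\|_{\mathcal H},\qquad x=\sup_t\|X_t-X_t'\|,\qquad y=\sup_t\|\xi_t^\beta\|,\qquad S=a+x+D.$$

By Cauchy–Schwarz, $\int_0^T\|\beta_t\|\,dt\le\tau a$.

*The states.* Subtract the two copies of (2.2). By A1, Minkowski's inequality and the Itô isometry,

$$x\le K\tau a+KT(x+D)+\sqrt2K\tau(x+D)\le2K\tau S.\tag{A.3}$$

The same computation for (3.2) gives $y\le K\tau a+2K\tau y$, hence $y\le2K\tau a$.

*The controls.* Let $\Delta$ denote the value along $(X,\mu,\alpha)$ minus the value along $(X',\mu',\alpha')$. Change $\alpha$ first, using (A.1), and then $(X,\mu)$, using A1. This gives

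$$\mathbb E\int_0^T\Delta\partial_\alpha f\cdot\beta_t\,dt\ge2c_fa^2-K\tau Sa.$$

By A1 again, $\int_0^T\|\Delta\partial_xf\|\,dt\le KS$ and $\|\Delta\partial_xg\|\le KS$. The two copies of (3.3) contain the same test process $\xi^\beta$, so

$$G^\mu(\alpha;\beta)-G^{\mu'}(\alpha';\beta)\ge2c_fa^2-K\tau Sa-2KSy\ge a\,(2c_fa-5K^2\tau S).\tag{A.4}$$

*The sum.* By Lemma 3.1, the left side of (A.4) is zero, so $a\le\frac52K^2\tau S/c_f$. By (A.3) and $2c_f\le K$, we also have $x\le K^2\tau S/c_f$. Hence

$$a+x\le\frac{4K^2\tau}{c_f}\,S=\frac\rho2\,(a+x+D).$$

Since $\rho<1$, this gives $a+x\le\rho D$. ∎

**Proof of Theorem 4.1.** The conditional law of a pair $(X_t,X_t')$ given $\mathcal F_t^B$ couples the two conditional marginals. Therefore

$$\big\|\mathcal W_2\big(\mathcal L(X_t\mid\mathcal F_t^B),\mathcal L(X_t'\mid\mathcal F_t^B)\big)\big\|\le\|X_t-X_t'\|.\tag{A.5}$$

Set $u_0=D(\mu^{(0)},\mu^*)$, and $u_n=D(\tilde\mu^{(n)},\mu^*)+\|\alpha^{(n)}-\alpha^*\|_{\mathcal H}$ for $n\ge1$. By (3.1), (A.5) and Lemma 4.1,

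$$u_n\le\sqrt\epsilon+\sup_t\|X_t^{(n)}-X_t^*\|+\|\alpha^{(n)}-\alpha^*\|_{\mathcal H}\le\sqrt\epsilon+\rho\,D(\tilde\mu^{(n-1)},\mu^*).\tag{A.6}$$

Thus $u_n\le\sqrt\epsilon+\rho u_{n-1}$, and so $u_n\le\rho^nu_0+\sqrt\epsilon/(1-\rho)$. The left side in the theorem is at most

$$u_n^2\le2q^nu_0^2+\frac{2\epsilon}{(1-\rho)^2}.\qquad∎$$

**Proof of Theorem 4.2.** Define $u_n$ as before, and put $E_n=D^2(\hat\mu^{(n)},\mu^*)$ and $\kappa=\epsilon/(1-\rho)^2$. Inequality (A.6) now holds with $\hat\mu^{(n-1)}$ on the right. By convexity of the square,

$$u_n^2\le\big((1-\rho)\sqrt\kappa+\rho\sqrt{E_{n-1}}\big)^2\le\kappa+\rho\,(E_{n-1}-\kappa).\tag{A.7}$$

A mixture of couplings is a coupling of the mixtures, so $E_n\le\frac{n-1}nE_{n-1}+\frac1nu_n^2$. With (A.7), this gives

$$E_n-\kappa\le\Big(1-\frac{1-\rho}{n}\Big)(E_{n-1}-\kappa).$$

The factors are positive, $1-s\le e^{-s}$, and $\sum_{k<n}1/k\ge\log n$. Hence $E_{n-1}-\kappa\le n^{-(1-\rho)}E_0$. Substituting in (A.7) proves the theorem. ∎

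## B. Proof of Proposition 4.1

Lemma 4.1 gives uniqueness of the response. Together with (A.5), it gives uniqueness of the equilibrium.

**Existence of responses.** Fix $\mu$, and identify the bounded linear functional $G^\mu(\alpha;\cdot)$ with an element $G(\alpha)\in\mathcal H^2$. Inequalities (A.3) and (A.4) hold for arbitrary controls, since their derivation did not use Lemma 3.1. With $D=0$, (A.3) gives $x\le a$, so $S\le2a$. Then (A.4) gives

$$\langle G(\alpha)-G(\alpha'),\alpha-\alpha'\rangle_{\mathcal H}\ge(2c_f-10K^2\tau)\,a^2\ge\tfrac34c_fa^2.$$

Moreover, $G$ is Lipschitz, by A1, $x\le a$ and the bound $\sup_t\|\xi_t^\beta\|\le2K\tau\|\beta\|_{\mathcal H}$, which holds for all $\beta$. Call its Lipschitz constant $L$.

Following Zarantonello (1960), consider the map $\alpha\mapsto\alpha-hG(\alpha)$. Its squared Lipschitz constant is at most $1-\frac32c_fh+L^2h^2$, which is less than one for small $h>0$. Its fixed point $\alpha$ satisfies $G(\alpha)=0$.

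In case (O), $J^\mu$ is convex by A3 and has gradient $G$, so $\alpha$ is a minimizer.

In case (P), regard (2.3) as a linear equation for $(Y,Z)$, with $X$ and $\alpha$ already fixed. On our filtration, a backward SDE with a Lipschitz driver and square-integrable data has a solution in the class of Definition 2.1 (Pardoux & Peng, 1990). Identity (A.2) used only (2.3), so $G(\alpha)=0$ gives (2.4).

**Existence of the equilibrium.** Let $X$ be continuous and adapted, with $\mathbb E\sup_t|X_t|^2<\infty$. The increments of $B$ after time $t$ are independent of $\mathcal F_t$. Hence $\mathcal L(X_t\mid\mathcal F_t^B)$ is the time-$t$ marginal of the conditional law of the path $X$ given $\mathcal F_T^B$. By dominated convergence these marginals are $\mathcal W_2$-continuous, so they form a flow in $\mathcal M$. We may therefore run the iteration of Section 3 with $\tilde\mu^{(n)}=\mu^{(n)}$.

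By Lemma 4.1 and (A.5), the quantities $D(\mu^{(n+1)},\mu^{(n)})$, $\|\alpha^{(n+1)}-\alpha^{(n)}\|_{\mathcal H}$ and $\sup_t\|X_t^{(n+1)}-X_t^{(n)}\|$ decay geometrically. Doob's inequality applied to (2.2) then shows that $\mathbb E\sup_t|X_t^{(n)}-X_t|^2\to0$ for some continuous adapted $X$.

Put $\mu_t^*=\mathcal L(X_t\mid\mathcal F_t^B)$, and let $\alpha^*$ be the response to $\mu^*$, with state $X^*$. By (A.5), $D(\mu^{(n)},\mu^*)\to0$. Lemma 4.1 then gives $\sup_t\|X_t^{(n+1)}-X_t^*\|\to0$. Thus $X^*=X$, and $(\alpha^*,\mu^*)$ is an equilibrium. ∎
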